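# Pseudo-Bayesian Robust PCA: Local Minima Near Almost Every Support for Random Data in the Noiseless Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust PCA separates a data matrix into a low-rank part and sparse outliers. Non-convex penalties can do so where convex ones fail, but they risk freezing a wrong set of outlier locations. The pseudo-Bayesian objective of Oh, Matsushita, Kweon and Wipf couples the two parts in order to remove some of these local minima. We show how little can be removed. Consider an $n\times n$ matrix with bounded entries, a constant fraction of which are hit by independent uniform outliers whose range exceeds that of the clean data. With high probability, as the noise parameter $\lambda$ tends to zero, almost every one of the $2^{n^2}$ support patterns lies within $o(n^2)$ entries of the support of a limit of local minima. The barriers around these minima grow without bound. Hence $2^{(1-o(1))n^2}$ different supports carry spurious minima, which is the largest exponent possible. These minima survive any positive reweighting of the penalty and the addition of further positively weighted log-determinant terms. How small $\lambda$ must be depends on the data and is not quantified.

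## 1 INTRODUCTION

A few grossly corrupted entries can ruin a principal component analysis. Robust PCA (RPCA) therefore models the data $Y\in\mathbb R^{n\times n}$ as a low-rank matrix $Z$ plus a sparse matrix $E$, and would ideally solve

$$\min_{Z,E}\ n\operatorname{rank}[Z]+\|E\|_0\quad\text{s.t.}\quad Y=Z+E. \tag{1}$$

If the support of $E$ were known, this would be a matrix completion problem. The extra difficulty is the choice among $2^{n^2}$ possible supports.

Principal component pursuit (PCP) avoids that choice through a convex relaxation [2], [3], but succeeds over a limited range. Separable non-convex penalties follow (1) more closely. However, if they reproduce its global optimum, then an entry of $E$ that reaches zero cannot leave zero under descent [14], so a wrong support can become permanent.

Oh, Matsushita, Kweon and Wipf [11] proposed pseudo-Bayesian RPCA (PB-RPCA) as a remedy and reported excellent empirical results. Their explanation centers on a penalty that does not separate over $Z$ and $E$. They show that, for every support, there are *some* values of the covariance parameters at which a pruned entry can escape from zero [11, Proposition 2]. One would like to strengthen this to a statement that most wrong supports carry no local minimum, or at least that the exponent $n^2$ is reduced.

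We show that the exponent is not reduced. Section 2 reviews the objective and earlier landscape results. Section 3 constructs a large family of isolated decompositions, and Section 4 shows that each one traps the objective. Proofs are in the Appendix. Our contributions are as follows:

- For bounded data with a constant fraction of random outliers (assumption (5) below), we construct an isolated real decomposition near almost every support of any fixed density.
- We prove that, as $\lambda\to0$, each such decomposition is a limit of local minima of the PB-RPCA objective, behind barriers of diverging height. This also holds for a broad class of modified objectives.
- We conclude that, in this model and limit, $2^{(1-o(1))n^2}$ distinct supports are trapped. This occurs even on rank-one problems that PCP solves exactly.

## 2 RECENT WORK

PB-RPCA optimizes over $\Theta=(\Psi_c,\Psi_r,\Gamma)$, where $\Psi_c,\Psi_r$ are positive semi-definite and $\Gamma=(\gamma_{ij})$ is entrywise non-negative. Let $\Gamma_{\cdot j}$ and $\Gamma_{i\cdot}$ be the diagonal matrices formed from column $j$ and row $i$ of $\Gamma$. Up to a constant, the objective [11, Eq. (14)] is

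$$\mathcal Q_\lambda(\Theta)+\sum_j\log|2\Psi_c+\Gamma_{\cdot j}+\lambda I|+\sum_i\log|2\Psi_r+\Gamma_{i\cdot}+\lambda I|. \tag{2}$$

Here $\mathcal Q_\lambda=\vec y^{\,\top}\Sigma_y^{-1}\vec y$ with $\Sigma_y=\Psi_r\otimes I+I\otimes\Psi_c+\operatorname{diag}[\vec\gamma]+\lambda I$, and arrows denote vectorization. Equivalently,

$$\mathcal Q_\lambda(\Theta)=\min_{Z,E}\ \frac1\lambda\|Y-Z-E\|_{\mathcal F}^2+\sum_{i,j}\frac{e_{ij}^2}{\gamma_{ij}}+\chi(Z), \tag{3}$$

where $\chi(Z)=\vec z^{\,\top}(\Psi_r\otimes I+I\otimes\Psi_c)^{-1}\vec z$. For singular $\Psi$, the form $x^\top\Psi^{-1}x$ uses the pseudo-inverse on the range of $\Psi$ and is $+\infty$ elsewhere. It is jointly lower semi-continuous. The unique minimizer in (3) is the *estimate* at $\Theta$. To derive its covariance updates, [11] replaces $\chi$ by the upper bound

$$\chi(Z)=\operatorname{tr}[Z^\top\Psi_c^{-1}Z]+\operatorname{tr}[Z\Psi_r^{-1}Z^\top], \tag{4}$$

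which we call the *balanced* form.

The design descends from sparse Bayesian learning, where non-separable penalties can remove local minima [15]. Xin and Wipf [16] give a Bayesian objective with no spurious minima for rank-one completion problems. Closest to our work is Wipf's empirical Bayesian RPCA [14]. That paper observes that infinite gradient barriers remain whenever the rank plus the number of outliers in some column is less than the column length. This is the mechanism behind our Proposition 2. The question we address is how many actual local minima these barriers create, and on which supports.

Other landscape results concern factorized objectives with a prescribed rank. Spurious minima are absent under suitable assumptions in [4], [5], and the geometry near the true solution is studied in [6]. Specially constructed completion problems can have exponentially many spurious minima [17]. We know of no earlier lower bound on the number of local minima of (2).

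## 3 A NEW FAMILY OF DECOMPOSITIONS

**Basic Model:** We assume that the entries of $Y$ are independent and that, for constants $M,c>0$,

$$|y_{ij}|\le M,\qquad \Pr[y_{ij}\in S]\ge c\,|S|\quad\text{for all Borel }S\subseteq[-1,1], \tag{5}$$

where $|S|$ is Lebesgue measure. For example, take any matrix $Z^*$ with entries in $[-K,K]$. Independently for each entry, with fixed probability $\rho>0$, add an outlier uniform on $[-K-1,K+1]$. The rank of $Z^*$ is unrestricted, and the uncorrupted entries are exact. Conditionally on the factors, this covers the Type-$\mathcal B$ data of [11] with rank at most 9. "With high probability" means with probability tending to one as $n\to\infty$.

**Locked Decompositions:** For subspaces $U,V\subseteq\mathbb R^n$, let $\mathcal T(U,V)=U\otimes\mathbb R^n+\mathbb R^n\otimes V$. The first summand consists of the matrices with columns in $U$, and the second of those with rows in $V$. Write $\mathbb R^F$ for the matrices or vectors supported in $F$, and $\mathbf 1_i$ for the $i$-th coordinate vector.

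Let $Y=Z+E$ with $Z\ne0$, and let $U,V$ be the column and row spaces of $Z$. We call this decomposition *locked* if

$$\mathcal T(U,V)\cap\mathbb R^{\operatorname{supp}E}=\{0\}\quad\text{and}\quad \mathbf 1_i\notin U\ \text{ for all } i. \tag{6}$$

The first condition is the transversality condition of [3]. It makes $Z$ isolated among matrices of its rank that agree with $Y$ outside $\operatorname{supp}E$. It is normally used to identify the true decomposition, but it holds for many others.

**Proposition 1.** *Fix $\varphi\in(0,1)$ and $\varepsilon>0$, and let $Y$ satisfy (5). Let $F\subseteq[n]^2$ contain each position independently with probability $\varphi$, independently of $Y$. With high probability there is a real locked decomposition $Y=Z+E$ with*

$$|\operatorname{supp}E\,\triangle\,F|\le\varepsilon n^2,\qquad \big|\operatorname{rank}[Z]-(1-\sqrt\varphi)\,n\big|\le\varepsilon n .$$

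A parameter count predicts this rank, but does not prove the proposition. Real completions need not exist at the rank where complex ones do [1]. Moreover, $Y$ is not generic, since most of its entries may come from a rank-one matrix.

**Outline of the Construction:** Suppose $Z$ is dominated by a very large block-diagonal matrix with small, rank-deficient blocks. To leading order, the other entries need only lie in the tangent space at that matrix. This condition is linear and splits over pairs of blocks, so it can accommodate a random support. Diverging components of this kind are familiar from examples showing that low-rank plus sparse matrices do not form a closed set [9], [13].

Such a completion is not isolated, because its large blocks can be moved. The main step is to force their values using only bounded entries of $Y$. In a rank-one completion, an entry is an alternating product of observed entries along a path. Three denominators of size $\delta$ therefore force a value of size $\delta^{-3}$. We attach such a path to every block. For $\delta=n^{-2/3}$ the data contain enough of these paths, and the total interference between blocks, of relative size $n\delta^2$, tends to zero.

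## 4 ANALYSIS OF THE PB-RPCA OBJECTIVE

**Admissible Objectives:** To allow for possible repairs of (2), we consider every finite sum

$$\mathcal L_\lambda(\Theta)=\mathcal Q_\lambda(\Theta)+\sum_l w_l\log|\mathcal A_l(\Theta)+\lambda I| \tag{7}$$

with the following properties. The data term uses either the original or the balanced $\chi$. The weights $w_l$ are positive. The maps $\mathcal A_l$ are linear, take positive semi-definite values on feasible $\Theta$, and include the $2n$ maps in (2). Weights and maps may depend on $Y$ but not on $\lambda$. We call these objectives *admissible*. For instance, one may add any positive multiple of the exact Bayesian penalty $\log|\Sigma_y|$.

**Traps:** A shallow local minimum might be harmless, so we ask for more. A decomposition $(Z,E)$ is a *trap* if, for all $B,\eta>0$ and all sufficiently small $\lambda>0$, there is a local minimizer $\Theta_\lambda$ of $\mathcal L_\lambda$ with the following property. Along every continuous path from $\Theta_\lambda$ on which $\mathcal L_\lambda\le\mathcal L_\lambda(\Theta_\lambda)+B$, the estimate stays within distance $\eta$ of $(Z,E)$. The *support* of the trap is $\operatorname{supp}E$.

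**Proposition 2.** *For any real square matrix $Y$, every locked decomposition is a trap for every admissible objective.*

Combining the two propositions gives our main result.

**Proposition 3.** *Fix $\varepsilon>0$ and let $Y$ satisfy (5). With high probability there is a family of decompositions with pairwise distinct supports, each a trap for every admissible objective, such that:*

- *All but an $o(1)$ fraction of the $2^{n^2}$ subsets of $[n]^2$ are within $\varepsilon n^2$ entries of one of these supports.*
- *The family has at least $2^{(1-\varepsilon)n^2}$ members, and none of them minimizes (1).*
- *For all $0<\lambda<\lambda_0(Y)$, they give at least $2^{(1-\varepsilon)n^2}$ distinct local minimizers of (2) that are not global minimizers.*

No objective, separable or otherwise, can trap more than $2^{n^2}$ supports, so the exponent is optimal. The result also does not reflect any hardness of the instance. If $Z^*$ is a rank-one sign matrix and $\rho$ is a small constant, PCP recovers $Z^*$ exactly with high probability [2], and Proposition 3 still applies.

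**Non-Separability:** There is no conflict with the escape property in [11, Proposition 2], which is established at $\Psi_c=\Psi_r=\epsilon I$. Those covariances have full rank. Proposition 3 shows that, near almost every support, there are other covariances from which escape is impossible.

**Symmetry:** For (2), our local minimizers have $\Psi_r\to0$, whereas the updates in [11] keep the two covariances balanced. This asymmetry is not the cause of the traps. With the balanced form (4), the same decompositions are traps, and both limiting covariances have the rank of $Z$.

**Scope:** We do not quantify $\lambda_0$. The constructed matrices $Z$ have rank proportional to $n$, and $O(n)$ of their entries may be as large as order $n^2$. We do not claim that the algorithm of [11] reaches them from its prescribed initialization. Finally, the objective of [14] and the exact marginal likelihood on its own are not admissible, and our proof does not cover them.

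## 5 CONCLUSION

On bounded, randomly corrupted data and in the limit $\lambda\to0$, the PB-RPCA objective traps as many supports, on the exponential scale, as any objective can. Reweighting its terms or adding log-determinant couplings does not change this. In this regime, a recovery theorem for PB-RPCA cannot rest on a scarcity of spurious minima. It will need further information, such as the initialization, the trajectory, or a restriction on the rank or size of the iterates.

## APPENDIX

### Proof of Proposition 1

We take $\varepsilon<1/4$ and prove the statement with $11\varepsilon$ in place of $\varepsilon$. Let $m\ge2/\varepsilon$ be a large constant, and put $\kappa=\lceil\sqrt\varphi\,m\rceil$ and $h=m-\kappa$. For large $m$ we have $2\le h<m$ and $\kappa^2\ge h-1$. Except in Lemma 2, asymptotic notation refers to $n\to\infty$, and constants may depend on $m,M,c,\varphi,\varepsilon$.

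We first design one diagonal block.

**Lemma 1.** *There are $P,Q\in\mathbb R^{m\times h}$ with rows $p_i,q_j$, a set $D\subseteq[m]^2$ of size $h^2-1$, and vectors $\xi,\zeta\in\mathbb R^h$ such that:*

1. *The column spaces of $P$ and $Q$ have bases whose $2mh$ entries are algebraically independent over $\mathbb Q$. In particular, any $h$ rows of $P$, or of $Q$, are linearly independent.*
2. *The matrices $G$ with $p_i^\top Gq_j=0$ for all $(i,j)\in D$ are exactly the multiples of the identity. Also, $(i,i)\notin D$ for $i\le h$.*
3. *We have $\xi\perp q_2,\dots,q_h$ and $\zeta\perp p_2,\dots,p_h$, while $\xi_1$, $\zeta_1$ and $\langle\xi,\zeta\rangle$ are nonzero.*
4. *These three numbers and all entries of $P,Q$ lie in $[-\frac12,\frac12]$.*

*Proof.* Start with $p_i=q_i=\mathbf 1_i$ for $i\le h$. For $0\le a,b<\kappa$, set

$$p_{h+1+a}=(l^a)_{l=1}^h,\qquad q_{h+1+b}=(\omega_l\,l^{\kappa b})_{l=1}^h,\qquad \omega_l=(-1)^l\binom{h-1}{l-1}.$$

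Let $D$ consist of the off-diagonal positions of $[h]^2$ and the $h-1$ positions $(h+1+a,h+1+b)$ with $a+\kappa b\le h-2$.

For positions of the first kind, the matrices $p_iq_j^\top$ span all matrices with zero diagonal. For the second kind, their diagonals are $(\omega_l l^t)_l$ with $0\le t\le h-2$. These vectors are independent, and each sums to zero by the finite difference identity. So the $h^2-1$ matrices form a basis of the trace-zero matrices, which gives property 2.

Now perturb slightly to matrices $P,Q'$ with algebraically independent entries. The equations $p_i^\top Gq_j'=0$ on $D$ remain independent and have a solution $G$ near the identity. Put $q_j=Gq_j'$. Then properties 1 and 2 hold. The vectors $\xi,\zeta$ can be chosen near $\mathbf 1_1$, which gives property 3. Scaling $P,Q,\xi,\zeta$ down gives property 4. $\square$

Let $\mathcal T_0=\{PX^\top+X'Q^\top:X,X'\in\mathbb R^{m\times h}\}$. Its dimension is $d=2mh-h^2=m^2-\kappa^2$. Call $T\subseteq[m]^2$ a *basis* if the restriction map $\mathcal T_0\to\mathbb R^T$ is bijective. The next proof is the symmetry argument used to show that codes achieve erasure capacity [8], [10].

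**Lemma 2.** *To each $R\subseteq[m]^2$ one can assign a basis $T(R)$ with the following property. If $R$ contains each position independently with probability $1-\varphi$, then $\mathbb E|R\triangle T(R)|=o(m^2)$ as $m\to\infty$.*

*Proof.* Regard positions as linear functionals on $\mathcal T_0$, and let $\operatorname{rk}R$ be the dimension of their span. By Lemma 1(1), this is invariant under row and column permutations. Obtain $T(R)$ by extending a maximal independent subset of $R$. Then

$$|R\triangle T(R)|=|R|+d-2\operatorname{rk}R .$$

Let $R_p$ be a random set of density $p$. Let $f(p)$ be the probability that $(1,1)$ lies in the span of $R_p\setminus\{(1,1)\}$. By symmetry,

$$\frac{d}{dp}\,\mathbb E\operatorname{rk}R_p=m^2(1-f(p)),\qquad\text{so}\qquad\int_0^1(1-f)=\frac d{m^2}=1-\varphi+o(1). \tag{8}$$

Talagrand's inequality [12, Corollary 1.2] implies that the probability of any increasing event satisfies $f'\ge c_0f(1-f)\log(1/\iota)$. Here $c_0>0$ is absolute and $\iota$ is the largest probability that a single coordinate is pivotal.

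The permutations fixing $(1,1)$ have orbits of size at least $m-1$ on the other positions. Since $f'$ is the sum of the pivotal probabilities, we also have $f'\ge(m-1)\iota$. Use the first bound when $\iota\le m^{-1/2}$ and the second otherwise. This gives $f'\ge c_1f(1-f)\log m$ with $c_1>0$ absolute, and hence $\int_0^1f(1-f)=O(1/\log m)$.

As $f$ is non-decreasing, it is within $o(1)$ in $L^1$ of a step from $0$ to $1$. By (8), the step is at $1-\varphi+o(1)$, and $\mathbb E\operatorname{rk}R_{1-\varphi}=(1-\varphi+o(1))m^2$. The claim follows. $\square$

We next locate the entries that will fix the diagonal blocks. Put $\delta=n^{-2/3}$ and $\theta=1/\log n$. A *cell* consists of the following distinct rows and columns:

- ordered sets $I,J$ of $m$ *main* rows and columns, each identified with $[m]$;
- ordered sets $A,B$ of $h$ *anchor* rows and columns, each identified with $[h]$;
- two further rows $a_1,a_2$ and two further columns $b_1,b_2$.

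Write $a_0$ for the first anchor row and $b_3$ for the first anchor column. We require the following, where $\approx$ means entrywise within $\theta$:

$$\begin{gathered}Y[I,B]\approx P,\qquad Y[A,J]\approx Q^\top,\\ \big(\delta^{-1}y_{a_0b_1},\ y_{a_1b_1},\ \delta^{-1}y_{a_1b_2},\ y_{a_2b_2},\ \delta^{-1}y_{a_2b_3}\big)\approx\big(\zeta_1,\langle\xi,\zeta\rangle,\langle\xi,\zeta\rangle,\langle\xi,\zeta\rangle,\xi_1\big).\end{gathered}\tag{9}$$

Call the first $\lceil\varepsilon n\rceil$ rows and columns *reserved*.

**Lemma 3.** *With high probability $Y$ contains $N$ cells, with $(1-4\varepsilon)n\le Nm\le n$, whose anchors are reserved and whose other rows and columns are unreserved and pairwise distinct. Different cells may share anchors.*

*Proof.* Assign to each row and column role in a cell a set of $n'=\lfloor\varepsilon n/(m+2)\rfloor$ candidates. Take the row sets to be disjoint, and likewise the column sets. Each matrix entry is then subject to at most one condition in (9).

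By (5), these conditions hold independently. Each has probability at least $2c\theta$, except for the three kinds involving $\delta$, which have probability at least $2c\theta\delta$. By monotonicity we may take the probabilities to equal these bounds.

Janson's inequality [7, Theorem 2.14] bounds the probability of finding no cell by $\exp(-\mu^2/(2\bar\Delta))$. Here $\mu$ is the expected number of cells, and $\bar\Delta$ is the expected number of ordered pairs of cells, possibly equal, that share a constrained entry. Grouping pairs by their shared entries gives

$$\bar\Delta/\mu^2\le\sum_H\big((n')^{v(H)}\pi_H\big)^{-1}.$$

The sum runs over nonempty sets $H$ of constrained positions in a cell. The number of rows and columns they meet is $v(H)$, and $\pi_H$ is the product of their probabilities.

The three positions involving $\delta$ lie in distinct rows and columns. If $H$ contains $t$ of them, then $v(H)\ge\max(2,2t)$, so $n^{v(H)}\delta^t\ge n^{4/3}$. The failure probability is therefore at most $\exp(-n^{4/3-o(1)})$. There are only $e^{O(n)}$ assignments of candidate sets, so with high probability every assignment yields a cell.

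Now choose cells greedily while at least $\varepsilon n$ unreserved rows and columns remain unused. At the end $N(m+2)\ge(1-3\varepsilon)n$, and $m\ge2/\varepsilon$ gives the claim. $\square$

The next lemma is deterministic and is the core of the construction. We index cells by $s,t\in[N]$.

**Lemma 4.** *Suppose $|y_{ij}|\le M$ and $Y$ contains cells as in Lemma 3. For $s\ne t$, let $T_{st}\subseteq I_s\times J_t$ be any basis, and let $\Pi_{st}Y$ be the element of $\mathcal T_0$ that agrees with $Y$ on $T_{st}$. For large $n$ there is a locked decomposition of rank $k=Nh$ in which $E$ vanishes on every $T_{st}$ and*

$$Z[I_s,J_t]=\Pi_{st}Y+o(1)\qquad(s\ne t). \tag{10}$$

*The error is entrywise and uniform over $Y$, the cells and the bases.*

*Proof.* **Unknowns.** For each cell $s$, define levels of rows and columns as follows.

- Set $\alpha_s(i)=3$ on $I_s$. Set $\alpha_s(i)=1,2$ on its rows $a_1,a_2$, and $\alpha_s(i)=0$ on all other rows.
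- Set $\beta_s(j)=0$ on $J_s$. Set $\beta_s(j)=1,2$ on its columns $b_1,b_2$, and $\beta_s(j)=3$ on all other columns.

We seek vectors $u_i^s,v_j^s\in\mathbb R^h$ and put

$$z_{ij}=\sum_{s=1}^N\delta^{\,\beta_s(j)-\alpha_s(i)}\langle u_i^s,v_j^s\rangle. \tag{11}$$

This factors $Z$ as a product of an $n\times k$ matrix and a $k\times n$ matrix. Fix $v_b^s=\mathbf 1_b$ for $b\in B_s$. Also fix $u_i^t=0$ whenever $t\ne s$ and $i$ is among the first $h$ rows of $I_s$. This fixes $N^2h^2=k^2$ coordinates and leaves a vector $x$ of $2nk-k^2$ unknowns.

**Equations.** A row or column is *non-main* if it is main in no cell. We impose $z_{ij}=y_{ij}$ on a set $T$ made of the following disjoint groups, for every $s$:

- (a) $I_s\times B_s$ and $A_s\times J_s$;
- (b) the copy of $D$ in $I_s\times J_s$, rows $a_1,a_2$ against columns $2,\dots,h$ of $J_s$, and rows $2,\dots,h$ of $I_s$ against columns $b_1,b_2$;
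- (c) the five positions in the second line of (9);
- (d) $T_{st}$ for all $t\ne s$;
- (e) each non-main row outside cell $s$ against the first $h$ columns of $J_s$, and the first $h$ rows of $I_s$ against each non-main column outside cell $s$.

Divide each equation by the coefficient of term $s$ in (11). Its *leading part* is $\langle u_i^s,v_j^s\rangle$, plus $\langle u_i^t,v_j^t\rangle$ in group (d).

The other terms have coefficients at most $\delta^3$, with two exceptions. In group (c) they are at most $\delta^2$. In group (e), one term may have a coefficient as large as $\delta$; this occurs when the non-main index is one of $a_1,a_2,b_1,b_2$ in another cell. The system therefore reads

$$\Phi(x)+\Phi_1(x)=\tilde y,$$

where $\Phi$ collects the leading parts. On sets bounded in the maximum norm, $\Phi_1$ and its derivative are $O(\delta+N\delta^2)=O(n^{-1/3})$. Derivatives are measured in the induced operator norm.

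**Approximate solution.** Call $u_i^s,v_j^s$ *local* if their row or column belongs to cell $s$. Give the local unknowns the values

$$u_i^s=p_i\ (i\in I_s),\quad v_j^s=q_j\ (j\in J_s),\quad u_a^s=\mathbf 1_a\ (a\in A_s),\quad u^s_{a_1}=u^s_{a_2}=\xi,\quad v^s_{b_1}=v^s_{b_2}=\zeta.$$

By (9), the leading equations in (a) and (c) hold within $\theta$. In (b), the leading parts vanish by Lemma 1, and the right sides are $O(\delta)$.

With these values, the leading equations in (d) and (e) are linear in the remaining unknowns, and they split into separate systems. For $T_{st}$ the system is $PX^\top+X'Q^\top=Y$ on $T_{st}$. The rows of $X$ are the $v_j^s$ with $j\in J_t$, and the rows of $X'$ are the $u_i^t$ with $i\in I_s$. The first $h$ rows of $X'$ are zero and those of $P$ are independent, so $(X,X')$ parametrizes $\mathcal T_0$ bijectively. Since $T_{st}$ is a basis, the system is invertible. In (e), each unknown vector is determined by the first $h$ rows of $P$ or of $Q$.

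Solve these systems exactly, and call the resulting point $x^\circ$. Their coefficient matrices come from a fixed finite list. Hence $\|x^\circ\|_\infty=O(1)$ and $\|\Phi(x^\circ)-\tilde y\|_\infty=O(\theta)$.

**Invertibility.** One cell has $2h(m+h+2)-h^2$ local unknowns. Groups (a)–(c) contain $2mh+(h^2-1)+4(h-1)+5$ equations, which is the same number. Consider a variation, denoted by dots, in the kernel of their linearized leading parts at $x^\circ$.

Group (a) gives $\dot u_i=0$ on $I_s$ and $\dot v_j=-Gq_j$ on $J_s$, where $G$ has rows $\dot u_a$, $a\in A_s$. The equations on $D$ force $G$ to be a scalar $g$ times the identity. The rest of (b) then gives $\dot u_{a_l}=\sigma_l\xi$ and $\dot v_{b_l}=\tau_l\zeta$ for $l=1,2$. By Lemma 1(3), group (c) becomes

$$g+\tau_1=\sigma_1+\tau_1=\sigma_1+\tau_2=\sigma_2+\tau_2=\sigma_2=0.$$

So the variation is zero.

It follows that $\mathcal J=\Phi'(x^\circ)$ is block triangular with two diagonal blocks, one for the local unknowns and one for the others. Each is a direct sum of invertible matrices from a fixed finite list. Every row of the off-diagonal block has at most $2h$ nonzero entries, all bounded. Thus $\|\mathcal J^{-1}\|=O(1)$.

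**Exact solution.** Consider the map

$$x\mapsto x-\mathcal J^{-1}\big(\Phi(x)+\Phi_1(x)-\tilde y\big)$$

on the ball $\|x-x^\circ\|_\infty\le\sqrt\theta$. It moves $x^\circ$ by $O(\theta)$. Each component of $\Phi$ is a sum of at most $2h$ products, so the derivative of the map is $O(\sqrt\theta)$ on the ball. For large $n$ it is therefore a contraction of the ball into itself. Its fixed point solves the system, and $(\Phi+\Phi_1)'$ is invertible there. Substitution in (11) gives (10).

**Locking.** Let $U,V$ be the column spaces of the two $n\times k$ factors in (11). Every first-order variation of $Z$ lies in $\mathcal T(U,V)$. By invertibility, this space restricts onto $\mathbb R^T$, and $|T|=2nk-k^2$. Its dimension is $n^2-(n-\dim U)(n-\dim V)$, and $\dim U,\dim V\le k<n$.

Hence $\dim U=\dim V=k$. So $Z$ has rank $k$, with column and row spaces $U,V$, and restriction to $T$ is injective on $\mathcal T(U,V)$. As $E=Y-Z$ vanishes on $T$, the first condition in (6) follows.

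If $\mathbf 1_i\in U$, this injectivity would force all of row $i$ to lie in $T$. But a main row with index $i\le h$ omits position $(i,i)$ of its cell. Any other main row omits column $b_1$ of its cell. A non-main row meets $T$ in at most one reserved column. This proves the second condition in (6). $\square$

**Completing the proof.** Choose the cells as a function of $Y$ alone. Put $R_{st}=(I_s\times J_t)\setminus F$, and apply Lemma 4 with $T_{st}=T(R_{st})$. The rank $Nh$ is within $5\varepsilon n$ of $(1-\sqrt\varphi)n$. There are three sources of disagreement between $\operatorname{supp}E$ and $F$.

First, at most $9\varepsilon n^2$ positions lie outside $\bigcup_{s\ne t}I_s\times J_t$.

Second, given $Y$, the sets $R_{st}$ are independent and have density $1-\varphi$. For large $m$, Lemma 2 and Hoeffding's inequality give $\sum_{s\neq t}|R_{st}\triangle T_{st}|\le\varepsilon n^2$ with high probability.

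Third, $e_{ij}$ might vanish at a position of $(I_s\times J_t)\setminus T_{st}$. By (10), $e_{ij}=\ell_{ij}(Y)+o(1)$, where

$$\ell_{ij}(Y)=y_{ij}-(\Pi_{st}Y)_{ij}.$$

This is a nonzero linear functional of the block, and it vanishes on $\mathcal T_0$. The columns of its coefficient matrix are thus orthogonal to the columns of $P$. Any $h$ rows of $P$ are independent, so at least $h+1$ coefficients are nonzero. Only finitely many functionals can occur, so all nonzero coefficients have magnitude at least some $c_m>0$.

For the moment, fix $F$ and any deterministic system of disjoint ordered sets $I_s,J_s$. By (5), each $y_{ij}$ can be generated by a mixture that is uniform on $[-1,1]$ with probability $2c$. Therefore

$$\Pr\big[|\ell_{ij}(Y)|\le\eta\big]\le(1-2c)^{h+1}+\eta/c_m\le\varepsilon/2,$$

if we take $m$ large and then a constant $\eta>0$ small. Different blocks are independent. By Hoeffding's inequality, the probability that more than $\varepsilon n^2$ positions have $|\ell_{ij}(Y)|\le\eta$ is at most $\exp(-\varepsilon^2n^2/(2m^2))$.

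There are at most $n^{2n+1}$ systems of ordered sets. A union bound therefore covers the system selected from $Y$. At all remaining positions, $e_{ij}\ne0$ for large $n$.

Altogether, $|\operatorname{supp}E\,\triangle\,F|\le11\varepsilon n^2$ with high probability. $\square$

### Proof of Proposition 2

Fix a locked decomposition with rank $k$, spaces $U,V$ and support $F$. Write $F_{\cdot j}$ and $F_{i\cdot}$ for the column and row sections of $F$. Put $V_0=\{0\}$ for the original data term and $V_0=V$ for the balanced one. Define

$$\mathcal S=\{\Theta:\ \operatorname{ran}\Psi_c=U,\ \operatorname{ran}\Psi_r=V_0,\ \operatorname{supp}\Gamma=F\}.$$

**Step 1: the limit on $\mathcal S$.** Any point of $\mathcal S$ dominates a positive multiple of any other. Hence each $\mathcal A_l$ has a constant rank $d_l$ on $\mathcal S$. Let $\mu_{l1}\ge\mu_{l2}\ge\cdots$ be the eigenvalues of $\mathcal A_l(\Theta)$. Subtracting a fixed multiple of $\log\lambda$ from (7) gives

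$$\tilde{\mathcal L}_\lambda=\mathcal Q_\lambda+\sum_lw_l\sum_{i\le d_l}\log(\mu_{li}+\lambda)+\sum_lw_l\sum_{i>d_l}\log\Big(1+\frac{\mu_{li}}\lambda\Big). \tag{12}$$

For $\Theta\in\mathcal S$, inserting $(Z,E)$ in (3) shows that

$$\limsup_{\lambda\to0}\tilde{\mathcal L}_\lambda(\Theta)\le g(\Theta):=\chi(Z)+\sum_{(i,j)\in F}\frac{e_{ij}^2}{\gamma_{ij}}+\sum_lw_l\sum_{i\le d_l}\log\mu_{li}. \tag{13}$$

The continuous function $g$ has compact sublevel sets in $\mathcal S$. To see this, let $a$ and $b$ be the smallest and largest among the nonzero eigenvalues of $\Psi_c,\Psi_r$ and the nonzero entries of $\Gamma$. The first two terms of $g$ sum to at least a positive multiple of $1/a$. Every $\mu_{li}$ with $i\le d_l$ is at least a positive multiple of $a$. One of the matrices in (2) has an eigenvalue at least $b$. Thus, for positive constants $C_1,\dots,C_4$,

$$g\ge C_1/a+C_2\log\min(a,1)+C_3\log\max(b,1)-C_4,$$

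and this diverges as $a\to0$ or $b\to\infty$.

**Step 2: nearby exact fits.** We claim that every point of $\mathcal S$ has a neighborhood with the following property. Suppose $\Theta$ lies in it and $\operatorname{rank}\mathcal A_l(\Theta)=d_l$ for all $l$. Suppose also that $Y=Z'+E'$ with $\chi(Z')+\sum(e'_{ij})^2/\gamma_{ij}<\infty$. Then $\Theta\in\mathcal S$ and $(Z',E')=(Z,E)$.

Let $U'$ be the top $k$-dimensional eigenspace of $\Psi_c$. In the balanced case, let $V'=V_0'$ be that of $\Psi_r$. Otherwise let $V'=V$ and $V_0'=\{0\}$. In a small neighborhood, $\operatorname{supp}\Gamma\supseteq F$ and (6) holds for $U',V'$. In particular, the sums $U'+\mathbb R^{F_{\cdot j}}$ and $V_0'+\mathbb R^{F_{i\cdot}}$ are direct. The rank hypothesis then forces

$$\operatorname{ran}(2\Psi_c+\Gamma_{\cdot j})=U'+\mathbb R^{F_{\cdot j}},\qquad \operatorname{ran}(2\Psi_r+\Gamma_{i\cdot})=V_0'+\mathbb R^{F_{i\cdot}}. \tag{14}$$

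Take $u\in\operatorname{ran}\Psi_c$ and $0\ne v\in V'$. By (14), $uv^\top\in U'\otimes\mathbb R^n+\mathbb R^F$. Since $uv^\top\in\mathcal T(U',V')$, its component in $\mathbb R^F$ vanishes, and so $u\in U'$. Thus $\operatorname{ran}\Psi_c=U'$. The same argument on rows gives $\operatorname{ran}\Psi_r=V_0'$.

Suppose $\gamma_{ij}>0$ for some $(i,j)\notin F$. By (14), we can write $\mathbf 1_i=u+f$ and $\mathbf 1_j=v+f'$ with $u\in U'$, $f\in\mathbb R^{F_{\cdot j}}$, $v\in V_0'$ and $f'\in\mathbb R^{F_{i\cdot}}$. Then

$$u\mathbf 1_j^\top-\mathbf 1_iv^\top=\mathbf 1_if'^\top-f\mathbf 1_j^\top\in\mathcal T(U',V')\cap\mathbb R^F=\{0\}.$$

The two terms $\mathbf 1_if'^\top$ and $f\mathbf 1_j^\top$ have disjoint supports, so $f=0$. This gives $\mathbf 1_i\in U'$, a contradiction. Hence $\operatorname{supp}\Gamma=F$.

Finiteness of the quadratic forms now gives $Z'\in U'\otimes\mathbb R^n$ and $E'\in\mathbb R^F$. Let $\Pi'$ project columns onto $(U')^\perp$. Then $\Pi'(E'-E)=\Pi'Z$, which tends to zero as $U'\to U$. Moreover, $\Pi'$ is uniformly injective on $\mathbb R^F$ for $U'$ near $U$. So $Z'$ is close to $Z$.

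Near $Z$, the matrices of rank at most $k$ form a manifold with tangent space $\mathcal T(U,V)$. By (6), $Z$ is an isolated point of its intersection with $Z+\mathbb R^F$. Thus $Z'=Z$ in a small enough neighborhood. It follows that $U'=U$ and $V_0'=V_0$, which proves the claim.

**Step 3: the barrier.** Fix $B,\eta>0$. Let $g_*=\min_{\mathcal S}g$, and consider the compact set

$$\mathcal K=\{\Theta\in\mathcal S:g(\Theta)\le g_*+B+1\}.$$

Let $\mathcal N$ consist of the feasible points at distance at most $\tau$ from $\mathcal K$. Choose $\tau>0$ so small that, throughout $\mathcal N$, Step 2 applies and $\mu_{li}>0$ for $i\le d_l$.

Suppose $\lambda_t\to0$ and $\Theta_t\in\mathcal N$ satisfy $\tilde{\mathcal L}_{\lambda_t}(\Theta_t)\le g_*+B+1$. The middle term of (12) is bounded on $\mathcal N$. The other two terms are non-negative, so they are bounded along the sequence. By (3), so are the estimates. Pass to a subsequence on which $\Theta_t\to\Theta$ and the estimates converge to $(Z',E')$.

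Boundedness of the last term of (12) gives $\mu_{li}(\Theta)=0$ for $i>d_l$. Boundedness of (3) gives $Y=Z'+E'$, and lower semi-continuity makes the quadratic forms finite. By Step 2, $\Theta\in\mathcal S$ and $(Z',E')=(Z,E)$. Lower semi-continuity also gives $g(\Theta)\le g_*+B+1$, so $\Theta\in\mathcal K$.

Consequently, for small $\lambda$, every point of $\mathcal N$ with $\tilde{\mathcal L}_\lambda\le g_*+B+1$ is within $\tau/2$ of $\mathcal K$, and its estimate is within $\eta$ of $(Z,E)$.

Let $\Theta_\lambda$ minimize the lower semi-continuous function $\tilde{\mathcal L}_\lambda$ over the compact set $\mathcal N$. By (13), its value is at most $g_*+1$ for small $\lambda$. So it lies within $\tau/2$ of $\mathcal K$ and is a local minimizer. A path from $\Theta_\lambda$ that rises by at most $B$ cannot reach distance $\tau$ from $\mathcal K$. It therefore stays in $\mathcal N$, and its estimates stay within $\eta$ of $(Z,E)$. $\square$

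### Proof of Proposition 3

Choose $0<\varepsilon'\le\min(\varepsilon,10^{-3})$ with $H_2(\varepsilon')<\varepsilon$, where $H_2$ is the binary entropy. Apply Proposition 1 with $\varepsilon'$ and $\varphi=1/2$, so that $F$ is uniform over all subsets.

By Markov's inequality, with high probability over $Y$, all but an $o(1)$ fraction of the subsets satisfy the conclusion of Proposition 1 and have size at least $(1/2-\varepsilon')n^2$. Keep one of the resulting decompositions for each support that occurs. By Proposition 2, all of them are traps. This proves the first assertion.

A Hamming ball of radius $\varepsilon'n^2$ contains at most $2^{H_2(\varepsilon')n^2}$ subsets. The family therefore has at least $2^{n^2-1-H_2(\varepsilon')n^2}\ge2^{(1-\varepsilon)n^2}$ members for large $n$. Each has cost at least $(3/2-1/\sqrt2-3\varepsilon')n^2>0.78\,n^2$ in (1). On the other hand, Proposition 1 with $\varphi=1/4$ supplies, with high probability, a decomposition of cost below $0.76\,n^2$. This proves the second assertion.

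The family is finite, so one threshold $\lambda_0$ serves all its members. Taking $\eta$ below half the smallest distance between members makes their local minimizers distinct.

For objective (2), the ranks $d_l$ sum to $nk+2\|E\|_0$, where $k=\operatorname{rank}[Z]$. By Step 3 above, the value at the local minimizer is

$$\big(2n^2-nk-2\|E\|_0\big)\log\lambda+O(1)\qquad(\lambda\to0).$$

Every member has $nk+2\|E\|_0>n^2$. The value at $\Theta=(I,0,0)$ is $n^2\log\lambda+O(1)$, which is smaller for small $\lambda$. After decreasing $\lambda_0$, none of these local minimizers is global. $\square$
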